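\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\audit}{\textnormal{\textsc{Audit}}}

\begin{document}

\title{Strongly Adaptive Online Learning with Constant Overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known ways of obtaining the best regret on every time interval multiply the running time by $\log T$. We give a black-box reduction whose overhead is a free parameter, down to a constant, and show that its tradeoff between overhead and regret is optimal. For $N$ experts and for convex losses in $\reals^d$ we remove the tradeoff: optimal regret on every interval is attained in $O(N)$, respectively $O(d)$, operations per round.
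\end{abstract}

\section{Introduction}

A learner that runs for a long time will see its environment change, and a good total score may hide long stretches of poor decisions. Daniely, Gonen and Shalev-Shwartz \cite{DGS} therefore asked for \emph{strongly adaptive} algorithms, which have nearly optimal regret on each time interval. They showed how to build one from an ordinary online algorithm $\cB$. If $\cB$ has regret $CT^\alpha$, their reduction has regret $O(C|I|^\alpha+\sqrt{|I|}\log s)$ on every interval $I=[q,s]$. Jun et al.\ \cite{JOWW} lowered the second term to $\sqrt{|I|\log s}$.

Both reductions run about $\log t$ copies of $\cB$ in round $t$. Lu and Hazan \cite{LH} singled out this overhead as the main open problem of the area. The methods proposed so far for reducing it all give up something in the regret. We ask how much has to be given up.

The answer depends on what the learner can see. If $\cB$ is a black box, then $O(\kappa)$ calls per round suffice for any $\kappa\ge1$, at the price of multiplying the regret of $\cB$ by $\lceil\log T/\kappa\rceil^{1-\alpha}$. We show that no reduction can pay less. If the losses are vectors over experts, or convex functions with accessible gradients, there is no price. The optimal regret on every interval is then attained, up to a constant factor, in the running time of a single copy of Multiplicative Weights or of Online Gradient Descent.

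\subsection{Problem setting}\label{sec:setting}

\subsubsection*{Regret on an interval}
We use the framework of \cite{DGS}. In round $t$ the learner receives a context $c_t$ and picks $x_t$ from a decision set $D$. It is then given a loss function $\ell_t:D\to[0,1]$ from a class $\cL$. The horizon is unknown. Given a set $\cW$ of strategies, the regret of an algorithm $\cA$ on $I=[q,s]=\{q,\dots,s\}$ is
\[
R_\cA(I)=\E\sum_{t\in I}\ell_t(x_t)-\inf_{w\in\cW}\sum_{t\in I}\ell_t(w(c_t)).
\]
The algorithm is \emph{strongly adaptive} if, for all $I\subseteq[T]$, this is within a $\mathrm{poly}(\log T)$ factor of the minimax regret for $|I|$ rounds.

We take the environment to be oblivious and the strategies to be maps from contexts to decisions. These two conventions are needed only in order to train $\cB$ on a subsample of the rounds (Lemma~\ref{lem:thin}). The case $\kappa=\infty$ of Theorem~\ref{thm:main} trains on all rounds and holds in the same generality as the main theorem of \cite{DGS}. Throughout, $\log$ has base $2$ and $\|\cdot\|$ is the Euclidean norm.

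\subsubsection*{The cost of a reduction}
The black box is an algorithm $\cB$ such that, for some $C>0$ and $\alpha\in(0,1)$,
\begin{equation}\label{eq:bb}
R_\cB([T])\le C\,T^\alpha\qquad\text{for every $T$ and every environment.}
\end{equation}
A \emph{call} is one of four operations: creating an instance of $\cB$, asking an instance for its prediction on a context (which leaves its state unchanged), updating an instance with one example, or evaluating a loss function at one point. When we count arithmetic, operations on real numbers and finding the lowest set bit of $t$ have unit cost.

\subsection{Our Results}

\subsubsection*{A reduction with adjustable overhead}
Our reduction, \audit, takes a black box $\cB$ and a budget $\kappa\in[1,\infty]$. It does not need $C$, $\alpha$ or the horizon. It is described in Section~\ref{sec:reduction}.

\begin{theorem}\label{thm:main}
Let $\cB$ satisfy \eqref{eq:bb}, and put $\lambda(s)=\max\{1,\log(2s)/\kappa\}$.
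\begin{enumerate}
\item On every interval $I=[q,s]$,
\[
R_{\audit}(I)\le\frac{4}{2^\alpha-1}\,C\,\lambda(s)^{1-\alpha}|I|^\alpha+80\sqrt{|I|\Big(\lambda(s)+\log\frac{2s}{|I|}\Big)}.
\]
\item Consequently, if $\alpha\ge\frac12$ and \eqref{eq:bb} is minimax optimal up to $\mathrm{poly}(\log T)$ factors, then \audit{} is strongly adaptive for every $\kappa\ge1$.
\item The expected number of calls in the first $T$ rounds is $O(\kappa T)$, and round $t$ never makes more than $O(\log 2t)$ calls. The remaining work is $O(\log\log 4t)$ scalar operations per call.
\end{enumerate}
\end{theorem}

Both ends of the range of $\kappa$ improve on earlier reductions.
\begin{itemize}
\item {\bf Logarithmic overhead.} For $\kappa=\infty$ the regret is $O\big(C|I|^\alpha+\sqrt{|I|\log(2s/|I|)}\big)$. This sharpens \cite{DGS,JOWW} with the same order of calls.
\item {\bf Constant overhead.} For $\kappa=1$ and $\alpha=\frac12$ the regret is $O\big((C+1)\sqrt{|I|\log 2s}\big)$. For constant $C$ this is the bound of \cite{JOWW}, with $O(1)$ calls per round on average in place of $\Theta(\log t)$.
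\end{itemize}

\subsubsection*{Optimal regret without overhead}
For the two applications treated in \cite{DGS}, the smaller regret and the smaller cost can be had together.

\begin{theorem}\label{thm:fast}
There are deterministic algorithms, which do not know the horizon, with the following guarantees for every loss sequence and every interval $I=[q,s]$.
\begin{enumerate}
\item {\bf $N$ experts.} Using $O(N)$ operations in every round, the algorithm outputs distributions $p_t$ such that, for every expert $i$,
\[
\sum_{t\in I}\big(\ip{p_t}{\ell_t}-\ell_t(i)\big)\le70\sqrt{|I|\Big(\ln N+\log\frac{2s}{|I|}\Big)}.
\]
\item {\bf Online convex optimization.} Let $D\subseteq\reals^d$ be closed and convex with diameter at most $B$, and let the losses be convex with subgradients of norm at most $G$, where $B$ and $G$ are known. In every round the algorithm uses $O(d)$ operations, at most one subgradient and at most one projection onto $D$. For all $u_q,\dots,u_s\in D$, with $P=\sum_{t=q+1}^s\|u_t-u_{t-1}\|$,
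\[
\sum_{t\in I}\big(\ell_t(x_t)-\ell_t(u_t)\big)\le280\,BG\sqrt{|I|\Big(\frac PB+\log\frac{2s}{|I|}\Big)}.
\]
\end{enumerate}
\end{theorem}

In part 2, the case $P=0$ is the strongly adaptive bound. The case $I=[T]$ is the minimax dynamic regret $O(G\sqrt{T(B^2+BP)})$ of \cite{ZLZ}, now in $O(d)$ time per round. The saving is in time only, since memory still grows by a factor of $\log t$. The proof is in Section~\ref{sec:fast}.

\subsubsection*{Matching lower bounds}
In Section~\ref{sec:lower} we prove that, for $\alpha\ge\frac12$, a black-box reduction with $\kappa T$ updates must lose a factor $\Omega((\log T/\kappa)^{1-\alpha})$ on some interval (Theorem~\ref{thm:calls}). In particular, the logarithmic overhead of \cite{DGS} is necessary for a black-box reduction that preserves $C|I|^\alpha$ up to a constant. We also include a short proof that the term $\sqrt{|I|\log(2s/|I|)}$ is needed whatever the running time (Theorem~\ref{thm:stat}). The remaining term $\sqrt{|I|\lambda(s)}$ of Theorem~\ref{thm:main} is dominated by the first one when $\alpha\ge\frac12$, $C\ge1$ and $|I|\ge\lambda(s)$.

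\subsection{Related Work}

Regret on intervals was introduced by Hazan and Seshadhri \cite{HS}. After \cite{DGS,JOWW}, it was combined with moving comparators \cite{Cut20,ZLY}, with switching costs \cite{DM}, and with data-dependent bounds (see \cite{XWZZ}), which we do not pursue. The sharpest worst-case bound we know for convex losses is due to Aggarwal \cite[Theorem V.1]{Agg}, who also allows noisy gradients. With exact gradients it is the regret bound in part 2 of Theorem~\ref{thm:fast}, with a known horizon $T$ in place of $s$. It takes $O(\log T)$ projections and $O(d\log T+\log^2T)$ further operations per round. Thus the new feature of Theorem~\ref{thm:fast} is its running time. The factor $\log(T/|I|)$ in \cite{Agg} comes from a prior that favors long intervals, and so does ours.

The closest work on running time is \cite{LH}. It keeps $O(\varepsilon^{-1}\log\log T)$ instances and has regret $\tilde O(|I|^{(1+\varepsilon)/2})$. It also proves a barrier for its own technique, and asks whether other techniques can do better. The number of gradients and projections per round was reduced to one in \cite{WZZ,ZXZZ}, but these methods still update logarithmically many vectors. Jacobsen and Cutkosky \cite[Appendix K]{JC} obtain amortized time $O(d)$ for dynamic regret by updating once in $\log T$ rounds, and lose polylogarithmic factors in the regret. Lu et al.\ \cite{Lu} obtain strong adaptivity for bandit problems with a constant number of loss queries per round. In the convex case they sample one instance per round uniformly, and their regret is $O(dBG\sqrt{|I|}\log^2T)$.

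We borrow several tools. The dyadic intervals and the multiplicative weighting come from \cite{DGS}, which builds on \cite{BM}. Sampling the instances appears in \cite{Lu}, and learning from a random subset of rounds is the idea of label-efficient prediction \cite{CLS}. Section~\ref{sec:fast} uses the betting view of online learning \cite{OP}, the addition of bets \cite{Cut19}, Blackwell's condition \cite{Bla}, the analysis of gradient descent \cite{Zin}, and the reductions of \cite{CO} that separate magnitude from direction and remove constraints. To our knowledge, three ingredients are new. They are the variable sampling rate of Section~\ref{sec:reduction} with its accounting, the correction for stale bets in Section~\ref{sec:fast}, and the counting argument of Theorem~\ref{thm:calls}.

\section{Reducing Adaptive Regret to Standard Regret with Few Calls}\label{sec:reduction}

Like the algorithm of \cite{DGS}, \audit{} keeps one instance of $\cB$ for each dyadic scale and follows a random one in each round. An instance causes work in two further ways. It must be \emph{trained}, and it must be \emph{audited}, that is, its loss must be compared with the learner's. We do each only at random times.

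Training with a fixed probability $1/\lambda$ is good enough. Auditing with that probability would inflate the variance by $\lambda$, and the usual analysis would then give the product of $\lambda$ and $\log(2s/|I|)$ where we want their sum. We therefore audit an instance more often when it has been beating the learner. The extra audits are paid for by a potential function.

\medskip\noindent{\bf Epochs, levels and windows.}
Epoch $m\ge0$ consists of the rounds $[2^m,2^{m+1}-1]$, and each epoch starts afresh. For each \emph{level} $k\in\{0,\dots,m\}$, the epoch is divided into $2^{m-k}$ consecutive \emph{windows} of length $2^k$. Level $k$ starts a new instance of $\cB$ in each of its windows. We write $x_t^k$ for the prediction of that instance on $c_t$, whether or not the algorithm asks for it, and put
\[
r_t^k=\ell_t(x_t)-\ell_t(x_t^k)\in[-1,1].
\]
The parameters of the epoch are
\begin{equation}\label{eq:param}
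\lambda=\max\Big\{1,\frac{m+1}{\kappa}\Big\},\qquad
\epsilon_k=\min\Big\{\frac14,\sqrt{\frac{\lambda+m-k}{2^k}}\Big\}.
\end{equation}

\medskip\noindent{\bf Scores and reserves.}
Level $k$ holds two positive numbers. Its \emph{score} $y_k$ records the audits of the current window, and its \emph{reserve} $b_k$ is carried from one window to the next. The level is audited with probability $p_k=y_k/(y_k+\lambda)$. An audit replaces $(y_k,b_k)$ by
\begin{equation}\label{eq:update}
y_k'=y_k\,(1+\epsilon_kr_t^k-\epsilon_k^2),\qquad
b_k'=b_k\Big(1+\frac{\epsilon_k^2\,y_k}{1+y_k'}\Big).
\end{equation}
So every audit takes a small fee from the score and moves it into the reserve. Algorithm~\ref{alg:audit} gives the details.

\begin{algorithm}[ht]
\caption{\audit{} in epoch $m$ (black box $\cB$, budget $\kappa$)}\label{alg:audit}
\begin{algorithmic}
\STATE Set $\lambda$ and $\epsilon_k$ by \eqref{eq:param}, and $b_k\leftarrow0$, for $k=0,\dots,m$
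\FOR{$t=2^m$ {\bfseries to} $2^{m+1}-1$}
\STATE \emph{Restart:} for each $k$ with $2^k\mid t$, start a new instance at level $k$, and set $y_k\leftarrow1$ and $b_k\leftarrow b_k/2+4^{k-m}$
\STATE \emph{Play:} with $p_k=y_k/(y_k+\lambda)$, draw a level $k$ with probability proportional to $\epsilon_kp_kb_ky_k$, and play $x_t=x_t^k$
\STATE \emph{Audit:} independently for each $k$, with probability $p_k$, apply \eqref{eq:update}
\STATE \emph{Train:} independently for each $k$, with probability $1/\lambda$, update the instance of level $k$ with $(c_t,\ell_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Proof Sketch of Theorem~\ref{thm:main}}

We list the four steps here and prove them in Appendix~\ref{app:main}. Fix an epoch $m$. The potential is $\Phi=\sum_{k=0}^mb_k(1+y_k)$. The distribution in the play step is chosen so that audits do not change its expectation.

\begin{lemma}\label{lem:pot}
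At the end of every round of the epoch, $\E\Phi\le4$.
\end{lemma}

To relate scores to regret we follow $\ln y_k-\lambda/y_k$ in place of the usual $\ln y_k$. Its derivative with respect to $\ln y_k$ is $1/p_k$, which cancels the probability of an audit.

\begin{lemma}\label{lem:meta}
For every window $J$ of level $k$, $\ \E\sum_{t\in J}r_t^k\le7\sqrt{|J|(\lambda+m-k)}$.
\end{lemma}

The next lemma gives the price of training on a subsample.

\begin{lemma}\label{lem:thin}
For every window $J$ of level $k$ and every $w\in\cW$,
\[
\E\sum_{t\in J}\big(\ell_t(x_t^k)-\ell_t(w(c_t))\big)\le C\lambda^{1-\alpha}|J|^\alpha.
\]
\end{lemma}

Together, Lemmas~\ref{lem:meta} and~\ref{lem:thin} bound the regret on a window. A dyadic decomposition extends the bound to all intervals.

It remains to count the audits. While $y_k<1$ they have probability less than $1/\lambda$. While $y_k\ge1$, each of them multiplies the reserve by $1+\Omega(\epsilon_k^2)$. The reserve loses at most a factor of $2$ per window and is bounded by the potential, so this cannot happen often.

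\begin{lemma}\label{lem:cost}
The expected number of audits in epoch $m$ is at most $(160+6\kappa)2^m$.
\end{lemma}

\section{Experts and Convex Losses Need No Overhead}\label{sec:fast}

We derive both parts of Theorem~\ref{thm:fast} from one betting game. In round $t$ a bettor chooses $\theta_t\in\reals^n$ and then sees $z_t\in\reals^n$ with $\|z_t\|\le1$. Write
\[
S_t=\sum_{\tau\le t}z_\tau,\qquad \Gamma_t=\sum_{\tau\le t}\ip{\theta_\tau}{z_\tau}.
\]
We want the gain $\Gamma_t$ to become large whenever the $z_t$ have a persistent direction on some interval.

The bettor has a level for each rate $\eta_k=2^{-k-2}$, $k\ge1$, and touches level $k$ only once in $2^k$ rounds. A bet that stays frozen for so long misses a gain that is quadratic in the change of $S_t$. We recover this gain by adding a multiple of that change to the bet. The corrected bet has the form (vector) $+$ (scalar)$\,\cdot\,S_{t-1}$. A sum of such bets has the same form, so the total can be evaluated without visiting the levels.

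\medskip\noindent{\bf The schedule.}
The \emph{refresh times} of level $k$ are the rounds $t\equiv2^{k-1}\pmod{2^k}$. Every round is a refresh time of exactly one level. The refresh times $i4^k+2^{k-1}$, $i\ge1$, are the \emph{deposit times} of level $k$.

\medskip\noindent{\bf The state.}
Level $k$ holds a wealth $W_k\ge0$, a vector $v_k$ in the unit ball, and the value $\sigma_k$ of $S_t$ at its last refresh. All three start at zero. In Algorithm~\ref{alg:bet}, $\Pi$ is the projection onto the unit ball.

\begin{algorithm}[ht]
\caption{The bettor}\label{alg:bet}
\begin{algorithmic}
\FOR{$t=1,2,\dots$}
\STATE Bet $\theta_t=\sum_kW_k\big(\eta_kv_k+3\eta_k^2(S_{t-1}-\sigma_k)\big)$ and receive $z_t$
\STATE Let $k$ be the level refreshed at time $t$, and let $Z=S_t-\sigma_k$
\STATE $W_k\leftarrow W_k\big(1+\eta_k\ip{v_k}{Z}+\frac32\eta_k^2(\|Z\|^2-2^k)\big)$
\STATE $v_k\leftarrow\Pi(v_k+\eta_kZ)$ and $\sigma_k\leftarrow S_t$
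\STATE If $t$ is a deposit time of level $k$, then $W_k\leftarrow W_k+8^k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

To compute $\theta_t$ we maintain $S_t$, the vector $\sum_kW_k(\eta_kv_k-3\eta_k^2\sigma_k)$ and the scalar $3\sum_kW_k\eta_k^2$. One term of each sum changes per round, and a level is allocated at its first refresh. Every round therefore takes $O(n)$ operations. The following lemma is proved in Appendix~\ref{app:bet}.

\begin{lemma}\label{lem:bet}
For every sequence $(z_t)$ in the unit ball, Algorithm~\ref{alg:bet} satisfies the following.
\begin{enumerate}
\item $\Gamma_t\ge-2t^{3/2}$ for all $t$.
\item Suppose that $N\ge1$ and $\Gamma_t\le2(N-1)t^{3/2}$ for all $t$. Then for every $I=[q,s]$ and all $u_q,\dots,u_s$ in the unit ball with $\sum_{t=q+1}^s\|u_t-u_{t-1}\|\le P$,
\[
\sum_{t\in I}\ip{u_t}{z_t}\le70\sqrt{|I|\Big(P+\ln N+\log\frac{2s}{|I|}\Big)}.
\]
\end{enumerate}
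\end{lemma}

The learner now plays so that the bettor cannot gain, and feeds it upper bounds on the instantaneous regret.

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
\emph{Experts.} Run a one-dimensional bettor for each expert $i$, with bets $\theta_{t,i}$ and gain $\Gamma_{t,i}$. Let $p_t(i)$ be proportional to $\max\{\theta_{t,i},0\}$, and let $p_t$ be uniform if no bet is positive. Put $r_{t,i}=\ip{p_t}{\ell_t}-\ell_t(i)$, and give bettor $i$ the outcome
\[
z_{t,i}=\begin{cases}r_{t,i}&\text{if }\theta_{t,i}>0,\\ \max\{r_{t,i},0\}&\text{otherwise.}\end{cases}
\]
Then $\sum_i\theta_{t,i}z_{t,i}\le\sum_i\max\{\theta_{t,i},0\}\,r_{t,i}=0$, so $\sum_i\Gamma_{t,i}\le0$. Part 1 of Lemma~\ref{lem:bet}, applied to the other $N-1$ bettors, gives $\Gamma_{t,i}\le2(N-1)t^{3/2}$. Since $r_{t,i}\le z_{t,i}$, part 2 with $u_t\equiv1$ gives the claim.

\emph{Convex losses.} Translate and rescale so that $0\in D$ and $B=G=1$. Run one bettor in $\reals\times\reals^d$ and write $\theta_t=(\theta_t^0,\theta_t^1)$. We choose $x_t$ and a vector $\zeta_t$ such that
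\begin{equation}\label{eq:zeta}
\|\zeta_t\|\le2\sqrt2,\qquad\ip{\theta_t}{\zeta_t}\le0,\qquad
\ell_t(x_t)-\ell_t(u)\le\ip{(1,u)}{\zeta_t}\quad\text{for all }u\in D.
\end{equation}
If $\theta_t^0\le0$, then $x_t=0$ and $\zeta_t=(1,0)$ will do. Otherwise let $y=\theta_t^1/\theta_t^0$ and let $x_t$ be the projection of $y$ onto $D$. Let $\nu=(y-x_t)/\|y-x_t\|$, with $\nu=0$ if $y=x_t$. For a subgradient $g$ of $\ell_t$ at $x_t$, set
\[
\zeta_t=\big(\ip{g+\nu}{x_t},\,-(g+\nu)\big).
\]
The norm bound follows from $\|g+\nu\|\le2$ and $\|x_t\|\le1$. Next,
\[
\ip{\theta_t}{\zeta_t}=\theta_t^0\ip{g+\nu}{x_t-y}=-\theta_t^0\,\|y-x_t\|\,(1+\ip g\nu)\le0.
\]
Finally, $\ip{\nu}{x_t-u}\ge0$ for $u\in D$ because $x_t$ is a projection. Hence $\ip{(1,u)}{\zeta_t}=\ip{g+\nu}{x_t-u}\ge\ip{g}{x_t-u}$, and convexity completes the proof of \eqref{eq:zeta}.

Give the bettor $z_t=\zeta_t/(2\sqrt2)$. Then $\Gamma_t\le0$ for all $t$, and the regret on $I$ is at most $4\sum_{t\in I}\ip{(1,u_t)/\sqrt2}{z_t}$. The vectors $(1,u_t)/\sqrt2$ lie in the unit ball and have path length at most $P$. Now apply part 2 of Lemma~\ref{lem:bet} with $N=1$.
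\end{proof}

\section{The Tradeoff Is Unavoidable in the Black-Box Setting}\label{sec:lower}

A \emph{black-box reduction} is a randomized algorithm that may know $D$, $T$, $C$ and $\alpha$, but learns about $\cB$, $\cW$ and the losses only through finitely many calls per round. \audit{} and the reduction of \cite{DGS} are examples. For the lower bound we allow more. The reduction may copy instances. It may update an instance with any convex combination of the losses received so far, which covers replay and mini-batching. Only updates are counted.

\begin{theorem}\label{thm:calls}
Let $\alpha\in[\frac12,1)$ and $C\ge5$, let $T$ be a power of $4$, and let $0<\rho\le T^{(1-\alpha)/2}/(4C)$. Suppose that a black-box reduction has the following two properties for every problem, every $\cB$ satisfying \eqref{eq:bb} and every environment. It makes at most $\kappa T$ updates in expectation in $T$ rounds, and its regret is at most $\rho C|I|^\alpha$ on every interval $I\subseteq[T]$ with $|I|\ge\sqrt T$. Then
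\[
\rho\ge\frac14\Big(\frac{\log T}{128\kappa}\Big)^{1-\alpha}.
\]
\end{theorem}

Allowing an additive term $\sqrt{|I|}\,\mathrm{poly}(\log T)$ in the regret does not help, since that term is absorbed by taking $C$ polylogarithmic in $T$. So the factor $\lambda(s)^{1-\alpha}$ in Theorem~\ref{thm:main} has the best possible order among factors that do not depend on $|I|$.

The idea is to hide a decision that is good on one interval $J$ only. The black box discloses it as late as \eqref{eq:bb} permits. To find it, the reduction must train some instance for a long time, mostly on losses from $J$. It must do so for every dyadic $J$, and one update cannot serve many scales.

\begin{proof}
\emph{The problems.} There are no contexts and $D=[0,1]$. For $u\in(0,1]$, let $\cW=\{0,u\}$, and let $\cL$ consist of the losses that equal $\frac12$ at every point other than $u$. The black box predicts $0$ until the first $h\ge1$ at which the losses $f_1,\dots,f_h$ given to it satisfy
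\[
\sum_{i\le h}\big(f_i(0)-f_i(u)\big)\ge\tfrac C2h^\alpha.
\]
From then on it runs Multiplicative Weights on $\{0,u\}$, which has regret at most $2\sqrt n$ after any number $n$ of steps. Its total regret after $n$ steps is at most $\frac C2n^\alpha+\frac12+2\sqrt n\le Cn^\alpha$, so \eqref{eq:bb} holds.

For each power of two between $\sqrt T$ and $T$, partition $[T]$ into intervals of that length. Let $\cJ$ be the set of all these intervals. For $J\in\cJ$ put $\gamma_J=2\rho C|J|^{\alpha-1}\le\frac12$. In the environment $E_0$ we have $\ell_t(u)=1$ for all $t$. The environment $E_J$ differs from it only in that $\ell_t(u)=\frac12-\gamma_J$ for $t\in J$.

\emph{Every interval must be tested.} The \emph{history} of an instance is the list $(\mu_1,\dots,\mu_h)$ of the probability vectors on $[T]$ that describe its updates. Say that it \emph{tests} $J$ if $h\ge1$ and, with $a=\sum_{i\le h}\mu_i(J)$,
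\begin{equation}\label{eq:test}
\gamma_Ja-\tfrac12(h-a)\ge\tfrac C2h^\alpha.
\end{equation}
Under $E_J$, an instance predicts $0$ unless a prefix of its history tests $J$. Under $E_0$ it always predicts $0$.

Consider the \emph{blank run} of the reduction, in which every prediction call returns $0$ and every evaluation returns $\frac12$. Let $\cH$ be the set of nonempty histories built in this run. It is closed under taking nonempty prefixes, and each update adds at most one element to it. Draw $u$ uniformly and independently of the run. Almost surely the blank run neither plays nor evaluates $u$, and so it coincides with the run under $E_0$. Hence $\E|\cH|\le\kappa T$.

If no member of $\cH$ tests $J$, then almost surely the blank run also coincides with the run under $E_J$. The regret on $J$ is then $\gamma_J|J|=2\rho C|J|^\alpha$. Under $E_J$ the regret on $J$ is never negative. The assumed regret bound thus implies that $J$ is tested with probability at least $\frac12$.

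\emph{Counting.} Let $\beta=(4\rho)^{-1/(1-\alpha)}$. Inequality \eqref{eq:test} gives $a\ge h/2$, because $\gamma_J\le\frac12$. It also gives $\gamma_Jh\ge\frac C2h^\alpha$, that is, $h\ge\beta|J|$. For each tested $J$ choose one history $(\mu_1,\dots,\mu_h)\in\cH$ that tests it. For every $i$ with $h/4\le i\le h$, charge $\mu_i(J)\beta|J|/h$ to its prefix of length $i$. These $\mu_i(J)$ sum to at least $h/4$, so $J$ charges at least $\beta|J|/4$ in total.

Now fix a member of $\cH$, with length $i$ and last entry $\mu$. It is charged by $J$ only if $\beta|J|\le4i$, and then by at most $\mu(J)\beta|J|/i$. Intervals of the same length are disjoint, so its total charge is at most $\sum_{k:\,\beta2^k\le4i}\beta2^k/i\le8$. Taking expectations,
\[
8\kappa T\ge8\,\E|\cH|\ge\frac12\cdot\frac\beta4\sum_{J\in\cJ}|J|\ge\frac{\beta\,T\log T}{16}.
\]
Thus $\beta\le128\kappa/\log T$, which is the claim.
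\end{proof}

We turn to the term $\sqrt{|I|\log(2s/|I|)}$. Closely related lower bounds appear in \cite{DM,Agg}, and the change of measure below is standard (see \cite{GM}). We give the version we need for completeness.

\begin{theorem}\label{thm:stat}
Let $\cA$ be an algorithm for two experts with $R_\cA([T])\le K\sqrt T$ in every environment, where $K\ge1$. Let $\tau$ be a positive integer with $\Lambda:=\ln\frac{T}{K^2\tau}\ge14$. Then in some environment, some interval $I\subseteq[T]$ of length $\tau$ has
$R_\cA(I)\ge\frac1{23}\min\{\tau,\sqrt{\tau\Lambda}\}$.
\end{theorem}

\begin{proof}
Let $\gamma=\frac14\min\{1,\sqrt{\Lambda/(8\tau)}\}$, and note that $\gamma\ge1/(4\sqrt\tau)$. The first expert always has loss $\frac12$. Under $Q_0$, the losses of the second are independent Bernoulli variables with mean $\frac12+\gamma$. Then $\cA$ picks the second expert at most $K\sqrt T/\gamma$ times in expectation. Take $\lfloor T/\tau\rfloor\ge T/(2\tau)$ disjoint intervals of length $\tau$. In one of them, $I$, the expected fraction of such picks is
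\[
\delta\le\frac{2K}{\gamma\sqrt T}\le8e^{-\Lambda/2}.
\]
Let $Q_1$ change the mean to $\frac12-\gamma$ on $I$, and let $f$ be the expected fraction under $Q_1$. Apply the data processing inequality to the pick of $\cA$ in a uniformly random round of $I$. This gives
\[
f\ln\frac1\delta-\ln2\le\mathrm{KL}(Q_1\|Q_0)=2\gamma\tau\ln\frac{1+2\gamma}{1-2\gamma}\le16\gamma^2\tau\le\frac\Lambda8.
\]
If $f\ge\frac12$, the left side is at least $\frac\Lambda4-\frac52\ln2>\frac\Lambda8$. Hence $f<\frac12$, and the expected regret on $I$ under $Q_1$ is at least $\gamma\tau/2\ge\frac1{23}\min\{\tau,\sqrt{\tau\Lambda}\}$. Some fixed loss sequence gives at least this regret.
\end{proof}

The same bound holds for linear losses on $D=[0,1]$, by reading $x_t$ as a probability. The terms $\ln N$ and $P/B$ in Theorem~\ref{thm:fast} are needed even when $I$ is known in advance \cite{CL,ZLZ}.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

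We regard the random bits of an instance as drawn when it is created. Its prediction is then a function of those bits, the examples it has received, and the context. When a level $k$ of epoch $m$ is fixed, we drop the index $k$ and write $j=m-k$. The level has $2^j$ windows, and $b\ge4^{-j}$ at all times after its first restart. Since $\epsilon\le\frac14$, an audit multiplies $y$ by a number in $[\frac{11}{16},\frac54]$. So scores stay positive, and all the random variables below are bounded within an epoch.

\subsection{The Regret on a Window}

\begin{proof}[Proof of Lemma~\ref{lem:pot}]
Before the first restarts, $\Phi=0$. A restart changes $b(1+y)$ to $b+2\cdot4^{-j}$, an increase of at most $2\cdot4^{-j}$. All the restarts of the epoch together therefore add at most $\sum_{j\ge0}2^j\cdot2\cdot4^{-j}=4$.

By \eqref{eq:update}, an audit gives
\[
b'(1+y')=b(1+y')+\epsilon^2by=b(1+y)+\epsilon by\,r_t.
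\]
Condition on $c_t$, $\ell_t$ and everything that precedes the play step of round $t$. The audits are independent of the level that is played. So the expected change of $\Phi$ in the audit step is
\[
\sum_k\epsilon_kp_kb_ky_k\big(\E[\ell_t(x_t)]-\ell_t(x_t^k)\big).
\]
This is zero, because $\E[\ell_t(x_t)]$ is the average of the numbers $\ell_t(x_t^k)$ with weights $\epsilon_kp_kb_ky_k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:meta}]
If $|J|\le16(\lambda+j)$, the sum is at most $|J|\le4\sqrt{|J|(\lambda+j)}$. Otherwise $\epsilon=\sqrt{(\lambda+j)/|J|}$. Let $F(y)=\ln y-\lambda/y$. An audit multiplies $y$ by $1+\Delta$, where $\Delta=\epsilon r_t-\epsilon^2$ and $|\Delta|\le\frac54\epsilon\le\frac5{16}$. Using $\ln(1+\Delta)\ge\Delta/(1+\Delta)$ and $1+\lambda/y=1/p$, we get
\[
F(y')-F(y)=\ln(1+\Delta)+\frac\lambda y\cdot\frac{\Delta}{1+\Delta}\ge\frac1p\cdot\frac{\Delta}{1+\Delta}.
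\]
Moreover,
\[
\frac{\Delta}{1+\Delta}=\Delta-\frac{\Delta^2}{1+\Delta}\ge\epsilon r_t-\epsilon^2-\frac{25}{11}\epsilon^2\ge\epsilon r_t-4\epsilon^2.
\]
Given everything that precedes the audit step, the audit occurs with probability $p$. The conditional expected increase of $F(y)$ in round $t$ is thus at least $\epsilon r_t-4\epsilon^2$.

At the start of $J$ we have $F(y)=-\lambda$. At its end $y\le\Phi/b\le4^j\Phi$, so Lemma~\ref{lem:pot} and Jensen's inequality give $\E F(y)\le(j+1)\ln4$. Since $\lambda\ge1$,
\[
\epsilon\,\E\sum_{t\in J}r_t\le4\epsilon^2|J|+\lambda+(j+1)\ln4\le7(\lambda+j).
\]
Dividing by $\epsilon$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
Let $\xi_t$ indicate that the instance is trained in round $t$, and let $e_t=\ell_t(x_t^k)-\ell_t(w(c_t))$. The variable $\xi_t$ has mean $1/\lambda$ and is independent of $e_t$. Hence $\E\sum_{t\in J}e_t=\lambda\,\E\sum_{t\in J}\xi_te_t$. Given $(\xi_t)_{t\in J}$, the sum $\sum_{t\in J}\xi_te_t$ is the regret against $w$ of a run of $\cB$ on a fixed sequence of $\sum_{t\in J}\xi_t$ examples. By \eqref{eq:bb} and Jensen's inequality,
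\[
\E\sum_{t\in J}e_t\le\lambda C\,\E\Big[\Big(\sum_{t\in J}\xi_t\Big)^\alpha\Big]\le\lambda C\,(|J|/\lambda)^\alpha.\qedhere
\]
\end{proof}

\subsection{The Number of Audits}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Fix a level. The expected number of its audits with $y<1$ is at most $2^m/\lambda$. Let $M$ be the number of its audits with $y\ge1$. In such an audit $1+y'\le\frac94y$, so $b$ is multiplied by at least $1+\frac49\epsilon^2\ge e^{2\epsilon^2/5}$. No audit decreases $b$. The first restart sets $b=4^{-j}$, and each of the other $2^j-1$ restarts at worst halves it. At the end of the epoch, therefore,
\[
\Phi\ge b\ge4^{-j}\,2^{-(2^j-1)}\,e^{2\epsilon^2M/5}.
\]
Take logarithms and use $\E\ln\Phi\le\ln4$. This gives
\[
\tfrac25\epsilon^2\,\E M\le(2^j+2j+1)\ln2\le2\cdot2^j.
\]
By \eqref{eq:param} we have $\epsilon^{-2}\le16+2^k/\lambda$, and so $\E M\le80\cdot2^j+5\cdot2^m/\lambda$. Now sum over the $m+1$ levels and use $(m+1)/\lambda\le\kappa$.
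\end{proof}

\subsection{From Windows to Arbitrary Intervals}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The windows of all the epochs are exactly the intervals $[i2^k,(i+1)2^k-1]$ with $i\ge1$ and $k\ge0$. Any two of them are nested or disjoint, so the maximal windows contained in $I=[q,s]$ partition $I$. At most two parts have the same length. Indeed, if there were three, the dyadic interval of twice that length containing the middle one would lie in $I$, contradicting maximality.

Let $2^h\le|I|<2^{h+1}$ and $L=\log(2s/|I|)\ge1$. Consider a part $J$ of level $k=h-i$ in epoch $m$, where $i\ge0$. Since $2^m\le s$, that epoch has $\lambda\le\lambda(s)$, and $m-k\le L+i$. Also $|J|\le2^{-i}|I|$. Lemmas~\ref{lem:meta} and~\ref{lem:thin} give
\[
R_{\audit}(J)\le2^{-i\alpha}\,C\lambda(s)^{1-\alpha}|I|^\alpha+7\cdot2^{-i/2}\sqrt{|I|(\lambda(s)+L+i)}.
\]
As $\lambda(s)+L\ge2$, the last square root is at most $(1+i/4)\sqrt{|I|(\lambda(s)+L)}$. The regret on $I$ is at most the sum of the regrets on its parts, and
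\[
2\sum_{i\ge0}2^{-i\alpha}\le\frac4{2^\alpha-1},\qquad14\sum_{i\ge0}2^{-i/2}\Big(1+\frac i4\Big)<80.
\]
This proves part 1. Part 2 follows, because $\lambda(s)$ and $L$ are at most $\log(2T)$ when $I\subseteq[T]$.

For part 3, epoch $m$ creates fewer than $2^{m+1}$ instances. It makes two calls per round to obtain $x_t$ and $\ell_t(x_t)$, two calls per audit, and $(m+1)2^m/\lambda\le\kappa2^m$ updates in expectation. By Lemma~\ref{lem:cost} the expected total is $O(\kappa2^m)$. The epochs that meet $[T]$ have total length at most $2T$, which gives $O(\kappa T)$. A single round makes $O(1)$ calls per level, and there are at most $\log(2t)$ levels.

For the remaining work, place the levels at the leaves of a balanced binary tree. Each node stores the sum of $\epsilon_kp_kb_ky_k$ over its leaves, the probability that none of them is audited, and the probability that none is trained. The played level is drawn along one path from the root. The audited and trained sets are drawn from the root downwards, entering only subtrees that contain a selected leaf. A restart or an audit changes the values on one path. Each call therefore accounts for $O(\log(m+2))$ scalar operations.
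\end{proof}

\section{Proof of Lemma~\ref{lem:bet}}\label{app:bet}

The refresh times of level $k$ cut time into \emph{blocks}, each ending with a refresh. The first block has $2^{k-1}$ rounds and the others have $2^k$. We write $W_k(t)$ for the wealth at the end of round $t$.

\subsection{A Single Block}

Fix a level $k$ and a block. Let $\eta=\eta_k$, and let $W$ and $v$ be the values used in the bets of this block. Define
\[
\phi(Z)=\eta\ip vZ+\tfrac32\eta^2\|Z\|^2-\delta,\qquad\text{where }\delta=\tfrac32\eta^22^k\le\tfrac3{64}.
\]
Let $Z$ be the sum of the $z_t$ over an initial segment of the block. Then $\eta\|Z\|\le\frac14$, so $\phi(Z)\ge-\frac12$. If the segment is the whole block, the refresh multiplies the wealth by $1+\phi(Z)$. In particular, wealth is never negative.

Summing over the segment, we have $2\sum_t\ip{S_{t-1}-\sigma_k}{z_t}=\|Z\|^2-\sum_t\|z_t\|^2$. The contribution of level $k$ to the gain on the segment is therefore
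\begin{equation}\label{eq:gain}
W\Big(\eta\ip vZ+\tfrac32\eta^2\big(\|Z\|^2-\textstyle\sum_t\|z_t\|^2\big)\Big)\ge W\phi(Z).
\end{equation}

Now let $Z$ be the sum over the whole block. Put $\gamma=\eta\|Z\|\le\frac14$ and $x=\eta\ip vZ+\gamma^2/2$. Then $x\ge-\frac14$ and $|x|\le\frac98\gamma\le\frac9{32}$. By Taylor's theorem,
\[
e^x\le1+x+\tfrac12e^{9/32}x^2\le1+x+\gamma^2=1+\phi(Z)+\delta.
\]
Since $e^{-x}\le\frac43$, it follows that $1+\phi(Z)\ge e^x(1-\frac43\delta)\ge e^{x-2\delta}$.

Let $v'=\Pi(v+\eta Z)$ and let $u$ be in the unit ball. Expanding $\|u-v'\|^2\le\|u-v-\eta Z\|^2$ gives $\eta\ip uZ\le x+\frac12\|u-v\|^2-\frac12\|u-v'\|^2$. Combining the last two inequalities,
\begin{equation}\label{eq:block}
\eta\ip uZ\le\ln(1+\phi(Z))+3\eta^22^k+\tfrac12\|u-v\|^2-\tfrac12\|u-v'\|^2.
\end{equation}

\subsection{From Blocks to Arbitrary Intervals}

\begin{proof}[Proof of Lemma~\ref{lem:bet}]
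By \eqref{eq:gain}, the gain of level $k$ on the blocks completed by time $t$ is at least $W_k(t)$ minus its deposits. Its gain on the unfinished block is at least $-W_k(t)/2$. The deposits of all levels up to time $t$ total at most $\sum_{k:\,4^k\le t}(t/4^k)\,8^k\le2t^{3/2}$. Hence
\[
\Gamma_t\ge\frac12\sum_kW_k(t)-2t^{3/2}.
\]
This proves part 1. Under the hypothesis of part 2 it also gives
\begin{equation}\label{eq:wealth}
W_k(t)\le4Ns^{3/2}\qquad\text{for all $k$ and all $t\le s$.}
\end{equation}
For $4^k\le s$ define $A_k=17+4\ln N+9P+6\ln(s/4^k)$. We prove part 2 in three steps.

\emph{Step 1: starting at a deposit.} Let $q-1\le a\le b\le s$, where $a$ is a deposit time of level $k$. We claim that
\begin{equation}\label{eq:step1}
\sum_{t=a+1}^b\ip{u_t}{z_t}\le2^{-k}(b-a)+2^k(A_k-2).
\end{equation}
The interval $[a+1,b]$ consists of complete blocks of length $2^k$, followed by fewer than $2^k$ rounds. Those last rounds contribute at most $2^k$. In each complete block, replace $u_t$ by its value in the first round of the block. This changes the sum by at most $2^kP$ in total.

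Now add \eqref{eq:block} over the complete blocks. On the unit ball, $\frac12\|u-v\|^2$ is at most $2$ and is $2$-Lipschitz in $u$. So the distance terms telescope to at most $2+2P$. Deposits only increase the wealth, and $W_k(a)\ge8^k$. By \eqref{eq:wealth}, the logarithms sum to at most
\[
\ln\frac{W_k(b)}{W_k(a)}\le\ln(4N)+\frac32\ln\frac s{4^k}.
\]
Dividing by $\eta_k=2^{-k-2}$, we bound the left side of \eqref{eq:step1} by
\[
\frac34\,2^{-k}(b-a)+2^{k+2}\Big(\ln(4N)+\frac32\ln\frac s{4^k}+2+2P\Big)+2^k(P+1).
\]
Since $4\ln4+9<15$, the claim follows.

\emph{Step 2: starting anywhere.} We show by induction on $k\ge0$ that if $4^k\le s$, then for every $b\in[q-1,s]$,
\begin{equation}\label{eq:step2}
\sum_{t=q}^b\ip{u_t}{z_t}\le2^{-k}(b-q+1)+\sum_{i=1}^k2^iA_i.
\end{equation}
For $k=0$ this holds because every summand on the left is at most $1$. For $k\ge1$, let $a^*$ be the first deposit time of level $k$ with $a^*\ge q-1$, and let $a=\min\{a^*,b\}$. Then $a-q+1\le2\cdot4^k$. By the induction hypothesis, the sum over $[q,a]$ is at most
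\[
2^{-k+1}(a-q+1)+\sum_{i=1}^{k-1}2^iA_i\le2^{-k}(a-q+1)+2\cdot2^k+\sum_{i=1}^{k-1}2^iA_i.
\]
If $a=b$ we are done, as $A_k\ge2$. Otherwise $a=a^*$, and adding \eqref{eq:step1} gives \eqref{eq:step2}.

\emph{Step 3: choosing the level.} Let $\Lambda=P+\ln N+\log(2s/|I|)\ge1$. If $|I|\le\Lambda$, the sum over $I$ is at most $|I|\le\sqrt{|I|\Lambda}$. Otherwise choose $k\ge0$ with $4^k\le|I|/\Lambda<4^{k+1}$. Since $A_i=A_k+6(k-i)\ln4$,
\[
\sum_{i=1}^k2^iA_i\le2^{k+1}(A_k+6\ln4).
\]
We have $\ln(s/4^k)\le\ln(s/|I|)+\ln4+\Lambda-1$, and $4\ln N+9P+6\ln(s/|I|)\le9(\Lambda-1)$. Therefore
\[
A_k+6\ln4\le17+12\ln4+15(\Lambda-1)\le34\Lambda.
\]
Finally, \eqref{eq:step2} with $b=s$ gives
\[
\sum_{t\in I}\ip{u_t}{z_t}\le2^{-k}|I|+68\cdot2^k\Lambda\le70\sqrt{|I|\Lambda}.\qedhere
\]
\end{proof}

\end{document}
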